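# A Fast Rate for Myopic Value of Information: Linearization, Relative Error, and Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian learner buys noisy tests one at a time and then makes a decision. We determine how much a myopic learner, which scores each test in isolation, must spend to come within $\epsilon$ of the risk of the best adaptive policy with budget $B$. For classification with $n$ hypotheses and $\log n\ge4\log^2(1/\epsilon)$, the answer is $\Theta(B\log n/\epsilon)$. The upper bound is attained in polynomial time, for arbitrary costs and arbitrary persistent noise, by a rule that is greedy for a family of losses ranging from the log-loss to the 0-1 loss. Information gain, like every rule that ignores the loss, needs order $B\log n/\epsilon^2$. We also obtain error $(1+\epsilon)\mathrm{OPT}_B+\delta$ at cost $O\big(B(\log(n/\delta)+\log^2(1/\epsilon))/\epsilon\big)$, where $\mathrm{OPT}_B$ is the optimal error with budget $B$.

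## I. Introduction

In Bayesian active learning, automated diagnosis and experimental design, an unknown hypothesis $\Theta$ is probed through tests and an action is then chosen. Computing the best adaptive testing policy is intractable [1], so tests are usually chosen myopically. The two classical rules maximize the information gained about $\Theta$ [2] and the immediate decrease in Bayes risk, known as the value of information [3].

In classification, these rules are greedy for the log-loss and the 0-1 loss, respectively. The first pays for information that has no bearing on the decision. The second assigns no value to a test that cannot change the decision by itself, even when several such tests together can [4]. This raises a basic question: *with general noise, how much larger a budget does a myopic rule need in order to match the optimal policy?*

We answer this question with matching upper and lower bounds. Our rule uses the two extreme losses together with logarithmically many intermediate ones. The log-loss accounts for interactions between tests, and the intermediate losses account for the gradual accumulation of weak evidence.

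### A. Related Work

For noiseless tests, submodular surrogates give guarantees for determining the class of $\Theta$ [5] and for overlapping decision regions [6]. Noise is most difficult when it is *persistent*, so that repeating a test is useless. In that setting, Chen, Hassani, Karbasi and Krause [7] bound the mutual information collected by the information gain rule, in terms of a separability parameter of the noise.

The closest work is by Chen, Hassani and Krause [8], whose model we adopt. Their guarantee covers binary unit-cost tests whose flip probabilities $\epsilon_e$ do not depend on $\Theta$. Their myopic rule ECED reaches error $\delta$ with

$$O\!\left(\frac{B}{\min_e(1-2\epsilon_e)^2}\,\log^2\frac{Bn}{\delta}\,\log^2\frac n\delta\right)$$

tests, provided that $B$ tests suffice for the smaller error $O\big(\delta/(\log n\log(1/\delta))^2\big)$. For expected cost, Gan, Jia and Li [9] treat repeatable tests under a separation assumption, and Jia *et al.* [10] treat zero-error identification, with bounds that depend on the pattern of noisy outcomes. Our bounds involve no property of the noise, and they approach the optimal risk however large that risk is.

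Several of our tools have precedents. Our expansion of the likelihood ratio is a finite-sample form of Le Cam's [11] and is related to the Hellinger chain rule of Jayram [12]. A one-parameter family joining the log-loss to the 0-1 loss, the $\alpha$-loss, is due to Liao *et al.* [13] and Sypherd *et al.* [14]; we use the formula of [14] for its minimal risk at $\alpha=1/2$. Our intermediate losses are quadratic smoothings [15] of top-$k$ losses, as in [16]. The capped weights and moving potential of Section IV draw on smooth boosting [17] and BrownBoost [18]. Capping also appears in agnostic active learning [19].

### B. Contributions

- We give a myopic rule with risk at most $\mathrm{OPT}_B+\epsilon$ and cost $O\big(B(H+r\log^2(2r/\epsilon))/\epsilon\big)$ for every bounded loss. Here $H\le\log n$ is the entropy of the prior and $r$ measures the overlap between actions. For classification, $r=1$ regardless of the number of classes (Theorem 1).
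- For classification, we obtain the relative guarantee $(1+\epsilon)\mathrm{OPT}_B+\delta$, with the same dependence on $\epsilon$ and logarithmic dependence on $1/\delta$ (Theorem 2).
- We show that every myopic rule needs order $B\log(n\epsilon^2)/\epsilon$ tests, and that every rule that ignores the loss needs order $B\log(n\epsilon^2)/\epsilon^2$ (Theorem 3).
- We show that, under a standard complexity assumption, no efficient policy of any kind has cost $B(n/\epsilon)^{o(1)}$ (Proposition 2).

All proofs are in the Appendix.

## II. The Value of Information Problem

Let $\Theta\in[n]$ have a known prior $p$. There are finitely many tests. Test $e$ has a cost $c_e>0$ and a finite-valued outcome with known law $P_e(\cdot|\theta)$. Outcomes are independent given $\Theta$, and each test can be performed once. A repeatable test is modeled by copies.

Action $a$, from a finite set $A$, has utility $u(\theta,a)\in[0,1]$ and loss $\ell=1-u$. The *overlap* is

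$$r:=\max\Big\{1,\ \max_\theta\sum_a u(\theta,a)\Big\}.$$

In *classification*, $u(\theta,a)=\mathbb 1[y(\theta)=a]$ for a known label map $y$, and $r=1$. If each hypothesis lies in at most $k$ decision regions, then $r\le k$.

A policy is a decision tree with tests at its internal nodes and actions at its leaves. Its *cost* is the largest total cost of a path, and its *risk* is its expected loss. We write $\mathrm{OPT}_B$ for the least risk of a policy of cost at most $B$, and we discard all tests with $c_e>B$.

**Definition 1.** A rule is *myopic* if, at each step, it ranks all conceivable pairs (outcome law, cost) and performs the available test of highest rank. The ranking may depend on the prior, the loss, fixed parameters, and the tests and outcomes seen so far. It may not depend on which tests remain available.

Both classical rules, and the rules of [5], [6] and [8], are myopic.

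Logarithms are natural unless a base is shown. For nonnegative vectors, let

$$|\mu|=\sum_\theta\mu_\theta,\qquad R(\mu)=\min_a\sum_\theta\mu_\theta\,\ell(\theta,a),\qquad D(P,Q)=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2.$$

The risk of a policy under an unnormalized prior $\mu$ is defined by linearity, and it is nondecreasing in $\mu$. For a history $h$ of positive probability, let $\mu_h(\theta)=\mathbb P[\Theta=\theta,h]$ and let $p_h=\mu_h/|\mu_h|$ be the posterior. Let $O_h$ be the least risk under $\mu_h$ of a policy of cost at most $B$ that uses only tests not in $h$.

Our policies run in stages and end with a Bayes action. A *stage of length $T$* continues while the cost spent in it is below $T$, so it costs at most $T+B$. If the tests run out, we pad the tree, for the analysis only, with constant tests of cost $B$. At a node $h$ of the stage, let $t_h$ be the cost already spent in the stage and let $c_h$ be the cost of the next test.

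A *cut* is a set of nodes that meets every root-to-leaf path exactly once. For $0\le t<T$, the set $\mathcal C_t=\{h:t_h\le t<t_h+c_h\}$ is a cut.

**Lemma 1.** *For every cut $\mathcal C$, the risk of the policy is at most $\sum_{h\in\mathcal C}R(\mu_h)$, and $\sum_{h\in\mathcal C}O_h\le\mathrm{OPT}_B$. For any numbers $g_h\ge0$ on the nodes of a stage of length $T$, some $t$ satisfies $\sum_{h\in\mathcal C_t}g_h\le\frac1T\sum_hc_hg_h$.*

It therefore suffices to bound $R(\mu_h)-O_h$, the value of planning ahead, by a single-test score that telescopes along the tree.

## III. A Myopic Rule with a Fast Rate

This section constructs such a score in two steps. We first compare an arbitrary adaptive policy with an additive random walk. We then control that walk with a family of smoothed losses.

### A. Linearization of Adaptive Policies

Fix a probability vector $w$ on $[n]$. Define

$$Q_e=\sum_\theta w_\theta P_e(\cdot|\theta),\qquad K_e(w)=\sum_\theta w_\theta D\big(P_e(\cdot|\theta),Q_e\big).$$

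Since $D$ is at most the Kullback–Leibler divergence, $K_e(w)\le I_e(w)$, the mutual information between $\Theta\sim w$ and the outcome of $e$. We extend $K_e$ to nonnegative vectors by homogeneity.

Let $q_a=\sum_\theta w_\theta u(\theta,a)$ be the expected utility of action $a$. Observing outcome $x$ of the single test $e$ changes $q$ by the vector $v_e(x)$, where

$$v_e(x)_a=\sum_\theta w_\theta u(\theta,a)\Big(\frac{P_e(x|\theta)}{Q_e(x)}-1\Big).$$

The *reference run* of a policy answers each test $e$ with an independent draw from $Q_e$. We write $\tilde{\mathbb E}$ for expectation over this run, $(e_i,x_i)$ for its steps, and $V=\sum_iv_{e_i}(x_i)$.

**Lemma 2.** *Fix a policy and put $\mathcal K=\tilde{\mathbb E}\sum_iK_{e_i}(w)$. Its risk under $w$ is at least each of the following:*

*(a) $1-\tilde{\mathbb E}\max_a(q_a+V_a)-10\mathcal K$;*

*(b) $R(w)/2-12\mathcal K$;*

*(c) $R(w)-13\mathcal K$, in classification, if some class has mass exactly $2/3$.*

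Part (a) says that the effects of individual tests may simply be added, with an error that is *linear* in their information. A policy can lower the risk by order $\sqrt{\mathcal K}$, but any gain of that size is already visible in the walk $V$.

### B. A Family of Smoothed Losses

**Definition 2.** Fix $\gamma\in(0,1]$. Let $\tau$ range over the numbers $\gamma,2\gamma,4\gamma,\dots$ that are at most $1$. Let $j$ range over $\infty$ and the numbers $2,4,8,\dots$ that are at most $r/\gamma$. Put $Z_\infty=[-1,7]^A$, and for finite $j$ put $Z_j=\{z\in[0,7]^A:\sum_az_a\le j\}$. Define

$$f_{\tau,j}(q)=\max_{z\in Z_j}\Big(\langle z,q\rangle-\frac\tau2\|z\|_2^2\Big),\qquad f=\sum_{\tau,j}f_{\tau,j},$$

$$\Delta_e(w)=\mathbb E_{x\sim Q_e}f\big(q+v_e(x)\big)-f(q).$$

The function $-f_{\tau,j}$ is the Bayes risk of the loss $\frac\tau2\|z\|_2^2-\sum_az_au(\theta,a)$. As $\tau\to0$ with $j=2$, it tends to an affine function of the original Bayes risk. The parameter $\tau$ tunes the loss to actions within order $\tau$ of the best one, and $j$ adapts it to the number of such actions. Thus $\Delta_e$ is the myopic value of information of $e$, summed over the family.

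Let $\Lambda=\log_2(2r/\gamma)$. There are at most $\Lambda^2$ pairs $(\tau,j)$. Each $f_{\tau,j}$ is convex and $7$-Lipschitz in the $\ell_1$ norm, and it takes values in $[0,7r]$ on expected utility vectors.

**Lemma 3.** *For every policy,*

$$\tilde{\mathbb E}\max_a(q_a+V_a)\le\max_aq_a+\gamma+2\,\tilde{\mathbb E}\sum_i\Delta_{e_i}(w).$$

Combining Lemmas 2(a) and 3 gives the score that we need.

**Proposition 1.** *Every policy of cost at most $B$ that uses tests from a set $S$ has risk under $w$ at least*

$$R(w)-\gamma-B\max_{e\in S}\frac{10K_e(w)+2\Delta_e(w)}{c_e}.$$

### C. The Rule and Its Guarantee

**Rule 1.** Run one stage of length $T$. At history $h$, perform the unused test that maximizes

$$\frac{10I_e(p_h)+2\Delta_e(p_h)}{c_e}.$$

Each $f_{\tau,j}$ can be evaluated by sorting and water-filling, so a step takes polynomial time. Let $H(p)$ be the Shannon entropy of $p$.

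**Theorem 1.** *Rule 1 has cost at most $T+B$ and risk at most*

$$\mathrm{OPT}_B+\gamma+\frac BT\big(10H(p)+14r\Lambda^2\big).$$

*In particular, for $\epsilon\in(0,1]$ it attains risk at most $\mathrm{OPT}_B+\epsilon$ at cost*

$$O\Big(\frac B\epsilon\Big(H(p)+r\log^2\frac{2r}\epsilon\Big)\Big).$$

With unit costs and $\gamma=1/T$, the rule does not depend on $B$. Its excess risk then decays as $B/T$, up to logarithms, against all budgets $B\ge1$ simultaneously.

## IV. Relative Error in Classification

An additive guarantee is expensive when the optimal error is small. In this section, we replace the entropy in Rule 1 by a potential that scales with the error. This requires emphasizing unlikely hypotheses, while limiting the weight of those that no policy can resolve.

**Definition 3.** Let $W(\mu)$ be the set of vectors $0\le w\le\mu$ in which every class has mass at most $\frac23|w|$. For $\lambda\in\mathbb R$, define

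$$F_\lambda(w,\mu)=\sum_{\theta:\,w_\theta>0}w_\theta\Big(\log\frac{|w|\,\mu_\theta}{w_\theta^2}+1+\lambda\Big),\qquad\Psi_\lambda(\mu)=\max_{w\in W(\mu)}F_\lambda(w,\mu).$$

The objective is strictly concave in $w$, so the maximizer is unique. Also $\Psi_\lambda\ge0$, because $w=0$ is feasible. Without constraints, the maximizer would be proportional to $\sqrt\mu$, the tilted posterior that minimizes the $\alpha$-loss at $\alpha=1/2$ [14, Proposition 1]. The constraints clip this tilt at $\mu$ and keep the classes balanced.

**Lemma 4.** *Let $w$ be the maximizer defining $\Psi_\lambda(\mu)$.*

*(a) $\Psi_\lambda(\mu)\le e^\lambda\big(\sum_\theta\sqrt{\mu_\theta}\big)^2$.*

*(b) If $\lambda\ge0$, then $w=\mu$ or some class has $w$-mass exactly $\frac23|w|$. In both cases, $R(w)=R(\mu)$ and $\Psi_\lambda(\mu)\ge\lambda R(\mu)$.*

*(c) For a test $e$, let $\mu^x_\theta=\mu_\theta P_e(x|\theta)$. If $0\le s\le1/2$, then*

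$$\sum_x\Psi_{\lambda+s}(\mu^x)\le\Psi_\lambda(\mu)-\frac{K_e(w)}{12}+2s|w|.$$

Fix $\epsilon\in(0,1]$ and $\delta\in(0,1/3]$. Let $H_{1/2}(p)=2\log\sum_\theta\sqrt{p_\theta}$, which is at most $\log n$, and set

$$\Gamma=H_{1/2}(p)+\log\frac1\delta,\qquad\eta=\frac1{1728B},\qquad\gamma=\frac\epsilon{12}.$$

**Rule 2.** At history $h$, let $w_h$ be the maximizer defining $\Psi_\lambda(\mu_h)$ for the current value of $\lambda$.

1. Run a stage of length $T_1=2\Gamma/\eta$. Use $\lambda=-\Gamma+\eta t_h$, and choose the test that maximizes $K_e(w_h)/c_e$.
2. Run a stage of length $T_2=4B(3744\Gamma+672\Lambda^2)/\epsilon$. Use $\lambda=\Gamma$, and choose the test that maximizes $\big(13K_e(w_h)+2|\mu_h|\Delta_e(p_h)\big)/c_e$.

The first stage brings the error down to $O(\mathrm{OPT}_B+\delta)$, and the second removes the constant factor. Each step solves one concave program in $n$ variables. Appendix C discusses finite precision.

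**Theorem 2.** *In classification, Rule 2 has error at most $(1+\epsilon)\mathrm{OPT}_B+\delta$ and cost*

$$O\Big(\frac B\epsilon\Big(H_{1/2}(p)+\log\frac1\delta+\log^2\frac2\epsilon\Big)\Big).$$

Already at $\epsilon=1$, this replaces the four logarithmic factors in [8] by one, removes the noise parameter, and reduces the polylogarithmic loss in error to a constant.

## V. Optimality

We now show that the rate above cannot be improved by any myopic rule, and that attaining it requires knowledge of the loss.

**Theorem 3.** *Let $n\ge2$ be a power of two and let $0<\epsilon\le1/8$. Consider binary classification problems with $n$ hypotheses and unit costs, and a possibly randomized rule that performs at most $T$ tests.*

*(a) If the rule is myopic and always has error at most $\mathrm{OPT}_2+\epsilon$, then*

$$T\ge\frac{\log(4n\epsilon^2)}{32\epsilon}-\frac12.$$

*(b) If the rule selects tests without using the label map and always has error at most $\mathrm{OPT}_1+\epsilon$, then*

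$$T\ge\frac{\log\big(4(n-1)\epsilon^2\big)}{16\epsilon^2}.$$

Rescaling the costs gives the same bounds on the ratio of cost to budget for every $B$. Hence, when $\log n\ge4\log^2(1/\epsilon)$, the optimal ratio for myopic classification is $\Theta(\log n/\epsilon)$. Information gain about $\Theta$ falls under part (b), so it misses this optimum by a factor $\Omega(1/\epsilon)$.

For general efficient policies we prove a weaker bound. The problem $k$-Vector-Sum asks whether a given $b\in\mathbb F_2^d$ is a sum of at most $k$ of the given vectors $g_1,\dots,g_m$. It is W[1]-hard [20], so the conclusion below contradicts the randomized Exponential Time Hypothesis.

**Proposition 2.** *Suppose that a policy running in time polynomial in its input and $1/\epsilon$ attains error $\mathrm{OPT}_B+\epsilon$ with $B(n/\epsilon)^{o(1)}$ tests on all unit-cost binary classification problems. Then there is a constant $C$ such that, for every fixed $k$, instances of $k$-Vector-Sum of size $N$ can be decided in randomized time $O(N^C)$.*

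## VI. Conclusions

For classification under arbitrary persistent noise, we identified the price of myopic test selection as a factor $\Theta(\log n/\epsilon)$ in budget, provided that $\log n\ge4\log^2(1/\epsilon)$. The upper bound extends to general bounded losses and to relative error. It rests on the fact that interactions between tests cost only a constant times their information, while their additive effects are detected by a small family of smoothed losses.

We have not determined the best dependence on the overlap $r$, or whether the term $\log^2(1/\epsilon)$ is needed for small $n$. It also remains open whether an efficient non-myopic policy can achieve a power of $1/\epsilon$ smaller than one.

## References

[1] A. Krause and C. Guestrin, "Optimal value of information in graphical models," *JAIR*, 2009.

[2] D. V. Lindley, "On a measure of the information provided by an experiment," *Ann. Math. Statist.*, 1956.

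[3] R. A. Howard, "Information value theory," *IEEE Trans. Syst. Sci. Cybern.*, 1966.

[4] P. I. Frazier and W. B. Powell, "Paradoxes in learning and the marginal value of information," *Decision Analysis*, 2010.

[5] D. Golovin, A. Krause, and D. Ray, "Near-optimal Bayesian active learning with noisy observations," *NeurIPS*, 2010.

[6] S. Javdani, Y. Chen, A. Karbasi, A. Krause, J. A. Bagnell, and S. Srinivasa, "Near optimal Bayesian active learning for decision making," *AISTATS*, 2014.

[7] Y. Chen, S. H. Hassani, A. Karbasi, and A. Krause, "Sequential information maximization: When is greedy near-optimal?" *COLT*, 2015.

[8] Y. Chen, S. H. Hassani, and A. Krause, "Near-optimal Bayesian active learning with correlated and noisy tests," *AISTATS*, 2017.

[9] K. Gan, S. Jia, and A. Li, "Greedy approximation algorithms for active sequential hypothesis testing," *NeurIPS*, 2021.

[10] S. Jia, F. Navidi, V. Nagarajan, and R. Ravi, "Optimal decision tree and adaptive submodular ranking with noisy outcomes," arXiv:2312.15357.

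[11] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[12] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," *RANDOM*, 2009.

[13] J. Liao, O. Kosut, L. Sankar, and F. P. Calmon, "A tunable measure for information leakage," *ISIT*, 2018.

[14] T. Sypherd, M. Diaz, J. K. Cava, G. Dasarathy, P. Kairouz, and L. Sankar, "A tunable loss function for robust classification: Calibration, landscape, and generalization," arXiv:1906.02314.

[15] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, 2005.

[16] M. Lapin, M. Hein, and B. Schiele, "Loss functions for top-k error: Analysis and insights," *CVPR*, 2016.

[17] B. Barak, M. Hardt, and S. Kale, "The uniform hardcore lemma via approximate Bregman projections," *SODA*, 2009.

[18] Y. Freund, "An adaptive version of the boost by majority algorithm," *Machine Learning*, 2001.

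[19] E. Price and Y. Zhou, "A competitive algorithm for agnostic active learning," *NeurIPS*, 2023.

[20] R. G. Downey, M. R. Fellows, A. Vardy, and G. Whittle, "The parametrized complexity of some fundamental problems in coding theory," *SIAM J. Comput.*, 1999.

[21] N. Alon, O. Goldreich, J. Håstad, and R. Peralta, "Simple constructions of almost k-wise independent random variables," *Random Structures & Algorithms*, 1992.

## Appendix

### A. The Value of Information Problem

*Proof of Lemma 1.* The function $R$ is superadditive, and $\mu_h$ is the sum of the vectors at the leaves below $h$. This gives the first claim.

For the second, follow the policy until it reaches $\mathcal C$. Then simulate an optimal policy of cost at most $B$ from its root, reusing outcomes already observed. The total risk is $\mathrm{OPT}_B$. After $h$, the simulation performs new tests of total cost at most $B$. By conditional independence, the contribution of $h$ is the risk of this continuation under $\mu_h$, which is at least $O_h$.

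The last claim follows from $\int_0^T\sum_{h\in\mathcal C_t}g_h\,dt\le\sum_hc_hg_h$. ∎

### B. A Myopic Rule with a Fast Rate

*Proof of Lemma 2.* Fix $\theta$ with $w_\theta>0$, so that $P_e(\cdot|\theta)\ll Q_e$. Along the reference run, define

$$\xi_i=\sqrt{\frac{P_{e_i}(x_i|\theta)}{Q_{e_i}(x_i)}}-1,\qquad\rho_i=2\xi_i+\xi_i^2,\qquad d_i=D\big(P_{e_i}(\cdot|\theta),Q_{e_i}\big).$$

Given the past, $\xi_i$ has mean $-d_i/2$ and second moment $d_i$. Put

$$L=\prod_i(1+\xi_i)^2,\qquad M=\sum_i\Big(\xi_i+\frac{d_i}2\Big),\qquad U=\sum_i\xi_i^2.$$

Then $M$ is a sum of martingale differences, so

$$\tilde{\mathbb E}M=0,\qquad\tilde{\mathbb E}M^2\le\tilde{\mathbb E}U=\tilde{\mathbb E}\sum_id_i.\tag{1}$$

We claim that on every path

$$L\ \ge\ 1+\sum_i\rho_i-\big(M^2+9U\big)\ =\ 1+2M-\Big(\sum_id_i+M^2+8U\Big).\tag{2}$$

The equality follows from the definitions. If all $\xi_i\ge-1/2$, then $\log(1+\xi_i)\ge\xi_i-\xi_i^2$, and therefore

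$$L\ge1+\log L\ge1+\sum_i\rho_i-3U.$$

Otherwise $U>1/4$. Since $1+2M-M^2\le2$, the right side of (2) is then negative. This proves (2).

We now restore the dependence on $\theta$. If $\hat a$ is the action taken by the policy, its risk equals $\tilde{\mathbb E}\sum_\theta w_\theta\ell(\theta,\hat a)L_\theta$. Both bracketed terms in (2) are nonnegative. By (1), each has $w$-averaged expectation at most $10\mathcal K$. Recall also that $0\le\ell\le1$.

(a) We have $\sum_\theta w_\theta\rho_i(\theta)=0$, and hence

$$\sum_\theta w_\theta\ell(\theta,a)\Big(1+\sum_i\rho_i(\theta)\Big)=1-q_a-V_a.$$

The first form of (2) gives the claim.

(b) By the second form of (2), the risk is at least $\tilde{\mathbb E}\min_aJ_a-10\mathcal K$, where

$$J_a=\sum_\theta w_\theta\ell(\theta,a)(1+2M_\theta).$$

Since $1+2M\ge\frac12-2M^2$, we have $J_a\ge R(w)/2-2\sum_\theta w_\theta M_\theta^2$. Now apply (1).

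(c) Let $a^*$ be the class of mass $2/3$. Every other class $a$ has mass at most $1/3$. Using $2|M|\le\frac13+3M^2$, we get

$$J_a-J_{a^*}\ge\frac13-2\sum_\theta w_\theta|M_\theta|\ge-3\sum_\theta w_\theta M_\theta^2.$$

By (1), $\tilde{\mathbb E}J_{a^*}=R(w)$, and so $\tilde{\mathbb E}\min_aJ_a\ge R(w)-3\mathcal K$. ∎

*Proof of Lemma 3.* Let $a^*$ maximize $q_a$, and put $\kappa_a=q_{a^*}-q_a$. For each scale $\tau$, let $Y_\tau$ be the set of $\zeta\in[-1,1]^A$ that sum to zero and are supported on $\{a:\kappa_a\le2\tau\}$. This set is convex and symmetric. Define

$$G_\tau(v)=\max_{\zeta\in Y_\tau}\Big(\langle\zeta,v\rangle-\frac\tau2\|\zeta\|_2^2\Big)\ge0.$$

**Step 1: The functions $G_\tau$ dominate the gain.** For $a\ne a^*$, take the smallest scale $\tau$ with $\kappa_a\le2\tau$. It exists because the largest scale exceeds $1/2$, and it satisfies $\tau\le\max\{\gamma,\kappa_a\}$. Choosing $\zeta$ to be $+1$ at $a$ and $-1$ at $a^*$ gives $V_a-V_{a^*}\le G_\tau(V)+\tau$. Hence

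$$\max_a(q_a+V_a)\le q_{a^*}+V_{a^*}+\gamma+\sum_\tau G_\tau(V).\tag{3}$$

**Step 2: They are subadditive along the walk, up to a factor two.** Let $\zeta_0$ be the maximizer for $G_\tau(v')$. By strong concavity, every $\zeta\in Y_\tau$ satisfies

$$\langle\zeta,v'\rangle-\frac\tau2\|\zeta\|_2^2\le G_\tau(v')-\frac\tau2\|\zeta-\zeta_0\|_2^2.$$

Write $\zeta-\zeta_0=2\zeta'$, where $\zeta'\in Y_\tau$. Since $2\langle\zeta',v\rangle-2\tau\|\zeta'\|_2^2\le2G_\tau(v)$, we obtain

$$G_\tau(v'+v)\le G_\tau(v')+\langle\zeta_0,v\rangle+2G_\tau(v).$$

The increments of $V$ have conditional mean zero, and $G_\tau(0)=0$. Therefore

$$\tilde{\mathbb E}G_\tau(V)\le2\,\tilde{\mathbb E}\sum_iG_\tau\big(v_{e_i}(x_i)\big).\tag{4}$$

**Step 3: Each one is detected by a loss in the family.** For each $\tau$, we find an index $j$ such that the maximizer $z$ for $f_{\tau,j}(q)$ satisfies

$$z+\zeta\in Z_j\quad\text{and}\quad\langle\zeta,q-\tau z\rangle=0\qquad\text{for all }\zeta\in Y_\tau.\tag{5}$$

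If $q_{a^*}\le6\tau$, take $j=\infty$. Then $z=q/\tau\in[0,6]^A$, and (5) holds.

Suppose that $q_{a^*}>6\tau$. For $\beta\in[3,6]$, put $\nu=q_{a^*}-\beta\tau>0$ and

$$z_a=\frac{(q_a-\nu)_+}{\tau}=\Big(\beta-\frac{\kappa_a}\tau\Big)_+.$$

The sum $j(\beta)=\sum_az_a$ is continuous in $\beta$. It satisfies $j(3)\ge3$ and $2j(3)\le j(6)\le r/\tau$. We may therefore choose $\beta$ so that $j=j(\beta)$ is one of the powers of two in Definition 2.

The vector $z$ maximizes $\langle z,q\rangle-\frac\tau2\|z\|_2^2-\nu\sum_az_a$ over all nonnegative vectors. It lies in $Z_j$ and sums to $j$, so it is the maximizer for $f_{\tau,j}(q)$. Whenever $\kappa_a\le2\tau$, we have $z_a\in[1,6]$ and $q_a-\tau z_a=\nu$. This proves (5).

Evaluating the objective at $z+\zeta$, using (5), and maximizing over $\zeta$ gives

$$f_{\tau,j}(q+v)\ge f_{\tau,j}(q)+\langle z,v\rangle+G_\tau(v).$$

Take expectations with $v=v_e(x)$, and apply Jensen's inequality to the remaining terms of $f$. This yields

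$$\sum_\tau\mathbb E_{x\sim Q_e}G_\tau\big(v_e(x)\big)\le\Delta_e(w).\tag{6}$$

The lemma follows from (3), (4), (6) and $\tilde{\mathbb E}V_{a^*}=0$. ∎

*Proof of Proposition 1.* Since $R(w)=1-\max_aq_a$, Lemmas 2(a) and 3 bound the risk from below by

$$R(w)-\gamma-\tilde{\mathbb E}\sum_i\big(10K_{e_i}(w)+2\Delta_{e_i}(w)\big).$$

The result follows because $\sum_ic_{e_i}\le B$ on every path. ∎

*Proof of Theorem 1.* Let $g_h$ be $|\mu_h|$ times the score of the test chosen at $h$. Proposition 1 and $K_e\le I_e$ give

$$R(\mu_h)\le O_h+\gamma|\mu_h|+Bg_h.$$

The quantity $I_e(p_h)$ is the expected decrease of the posterior entropy, and $\Delta_e(p_h)$ is the expected increase of $f$. Both telescope over the tree, so

$$\sum_hc_hg_h\le10H(p)+14r\Lambda^2.$$

Summing the first inequality over the cut supplied by Lemma 1 proves the risk bound. For the last claim, take $\gamma=\epsilon/2$ and $T=2B(10H(p)+14r\Lambda^2)/\epsilon$. ∎

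### C. Relative Error in Classification

*Proof of Lemma 4.* We restrict to the support of $\mu$ and write

$$F_\lambda(w,\mu)=\sum_\theta w_\theta\log\frac{|w|}{w_\theta}+\sum_\theta w_\theta\Big(\log\frac{\mu_\theta}{w_\theta}+1+\lambda\Big).\tag{7}$$

The first sum is concave and nondecreasing in each coordinate.

(a) For any positive probability vector $\hat P$, Gibbs' inequality bounds the first sum by $\sum_\theta w_\theta\log(1/\hat P_\theta)$. Since $x(\log(b/x)+1)\le b$ for $b,x>0$, we get

$$\Psi_\lambda(\mu)\le e^\lambda\sum_\theta\frac{\mu_\theta}{\hat P_\theta}.$$

Here $1/\hat P_\theta-1$ is the $\alpha$-loss at $\alpha=1/2$. Its minimizer $\hat P\propto\sqrt\mu$ [14, Proposition 1] gives the claim.

(b) For $\lambda\ge0$, the expression (7) is strictly increasing in each $w_\theta\in[0,\mu_\theta]$. Thus $w=\mu$ if $\mu\in W(\mu)$.

Otherwise, some class $a^*$ has $\mu$-mass above $2R(\mu)$, and the other classes have total mass $R(\mu)$. Every feasible vector gives $a^*$ mass at most $2R(\mu)$. It is therefore dominated by a feasible vector that equals $\mu$ outside $a^*$ and gives $a^*$ mass exactly $2R(\mu)$. The maximizer must have this form.

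In both cases $R(w)=R(\mu)$. Moreover, (7) gives $F_\lambda(w,\mu)\ge\lambda|w|\ge\lambda R(\mu)$.

(c) We first show that every $w'\in W(\mu)$ satisfies

$$F_\lambda(w',\mu)\le\Psi_\lambda(\mu)-D(w',w).\tag{8}$$

Let $w^t=(1-t)w+tw'$, and let $k(a,b)=a\log(a/b)-a+b$, which is at least $(\sqrt a-\sqrt b)^2$. In coordinate $\theta$, the Jensen gap of $x\log x$ equals $(1-t)k(w_\theta,w^t_\theta)+t\,k(w'_\theta,w^t_\theta)$. Hence (7) gives

$$F_\lambda(w,\mu)\ge F_\lambda(w^t,\mu)\ge(1-t)F_\lambda(w,\mu)+tF_\lambda(w',\mu)+tD(w',w^t).$$

Rearranging, dividing by $t$ and letting $t\to0$ proves (8).

Now let $w^x$ be the maximizer for $\Psi_{\lambda+s}(\mu^x)$. The vector $\bar w=\sum_xw^x$ belongs to $W(\mu)$. Put $Q(x)=|w^x|/|\bar w|$ and $N_\theta(x)=w^x_\theta/\bar w_\theta$. If $\bar w=0$, let $Q$ be any distribution. Substitution gives

$$\sum_x\Psi_{\lambda+s}(\mu^x)=F_\lambda(\bar w,\mu)+s|\bar w|-\sum_{\theta:\,\bar w_\theta>0}\bar w_\theta\sum_xN_\theta(x)\log\frac{N_\theta(x)^2}{P_e(x|\theta)Q(x)}.$$

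By Jensen's inequality, the inner sum is at least

$$-2\log\sum_x\sqrt{P_e(x|\theta)Q(x)}\ \ge\ d_\theta:=D\big(P_e(\cdot|\theta),Q\big)\in[0,2].$$

Together with (8), this gives

$$\sum_x\Psi_{\lambda+s}(\mu^x)\le\Psi_\lambda(\mu)-\sum_\theta\Big[\big(\sqrt{\bar w_\theta}-\sqrt{w_\theta}\big)^2+(d_\theta-s)\bar w_\theta\Big].$$

We have $\frac12\le1+d_\theta-s\le3$. Minimizing over $\sqrt{\bar w_\theta}$ shows that the bracket is at least

$$w_\theta\,\frac{d_\theta-s}{1+d_\theta-s}\ge w_\theta\Big(\frac{d_\theta}3-2s\Big).$$

It remains to check that $K_e(w)\le4\sum_\theta w_\theta d_\theta$, and we may assume $w\ne0$. Let $Q_e$ be the outcome law under $w/|w|$. The triangle inequality gives $D(P_e(\cdot|\theta),Q_e)\le2d_\theta+2D(Q,Q_e)$. Convexity gives $|w|D(Q,Q_e)\le\sum_\theta w_\theta d_\theta$. Together these prove the bound. ∎

*Proof of Theorem 2.* Put $\omega=\mathrm{OPT}_B+\delta$, and note that $\Gamma\ge1$.

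**Stage 1.** Let $k_h$ be the score of the test chosen at $h$. We have $w_h\le\mu_h$ and $R(w_h)\ge|w_h|/3$. Lemma 2(b) therefore gives

$$O_h\ge\frac{|w_h|}6-12Bk_h.\tag{9}$$

The step at $h$ raises $\lambda$ by $s_h=\eta\min\{c_h,T_1-t_h\}\le1/2$. By Lemma 4(c) and (9), the total potential of the children of $h$ exceeds the potential of $h$ by at most

$$-\frac{c_hk_h}{12}+2s_h\big(6O_h+72Bk_h\big)\le12s_hO_h,$$

where we used $144\eta B=1/12$. Lemma 1 gives

$$\sum_hs_hO_h=\eta\int_0^{T_1}\sum_{h\in\mathcal C_t}O_h\,dt\le2\Gamma\,\mathrm{OPT}_B.$$

The potential at the root is $\Psi_{-\Gamma}(p)\le\delta$, by Lemma 4(a). Let $\mathcal S$ be the cut at which the first stage ends. Telescoping, and then applying Lemma 4(b), we obtain

$$\sum_{h\in\mathcal S}\Psi_\Gamma(\mu_h)\le24\Gamma\omega,\qquad\sum_{h\in\mathcal S}R(\mu_h)\le24\omega.\tag{10}$$

**Stage 2.** Let $g_h$ be the score of the test chosen at $h$. We claim that

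$$(1-3\gamma)R(\mu_h)\le O_h+Bg_h.\tag{11}$$

If $w_h=\mu_h$, then $|\mu_h|\le3R(\mu_h)$, and (11) follows from Proposition 1. If $w_h=0$, then $R(\mu_h)=0$ by Lemma 4(b). In the remaining case, Lemma 4(b) allows us to apply Lemma 2(c) to $w_h/|w_h|$. Since $w_h\le\mu_h$, this gives $O_h\ge R(w_h)-Bg_h=R(\mu_h)-Bg_h$.

We next sum the scores. By Lemma 4(c) with $s=0$ and (10), the terms $K_e(w_h)$ of the chosen tests sum to at most $12\cdot24\Gamma\omega$.

In classification, the expected utility vector $q_h$ lies in the probability simplex. The function $f$ is convex and symmetric, so it attains its maximum $f_{\max}$ over the simplex at every vertex. The vector $q_h$ is at $\ell_1$ distance $2R(p_h)$ from a vertex, and hence $f_{\max}-f(q_h)\le14\Lambda^2R(p_h)$. By telescoping and (10), the terms $|\mu_h|\Delta_e(p_h)$ of the chosen tests sum to at most $14\Lambda^2\cdot24\omega$. Consequently,

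$$\sum_hc_hg_h\le\big(3744\Gamma+672\Lambda^2\big)\omega=\frac{\epsilon\omega T_2}{4B}.$$

Summing (11) over the cut supplied by Lemma 1 bounds the error by

$$\frac{\mathrm{OPT}_B+\epsilon\omega/4}{1-\epsilon/4}\le(1+\epsilon)\mathrm{OPT}_B+\delta.$$

The cost is at most $T_1+T_2+2B$, which has the stated order. ∎

*Finite precision.* By homogeneity, all scores can be computed from $p_h$. Suppose that the normalized score of the chosen test is within $\iota/B$ of the maximum. The proofs above then hold with $O_h+12\iota|\mu_h|$ in place of $O_h$. Both theorems therefore hold with $\mathrm{OPT}_B+12\iota$ in place of $\mathrm{OPT}_B$.

This accuracy takes time polynomial in the input and $\log(1/\iota)$. Indeed, the ellipsoid method maximizes $F_\lambda$ over the polytope $W(p_h)$, inequality (8) converts accuracy in value into accuracy in $w$, and $K_e$ is Hölder continuous.

### D. Optimality

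For $g,\theta\in\mathbb F_2^d$, let $\chi_g(\theta)=(-1)^{\langle g,\theta\rangle}$. A test of *type* $g$ has an outcome $x\in\{\pm1\}$ with conditional mean $\sigma\chi_g(\theta)$. The label is $\chi_b(\theta)$.

For a sequence of tests and outcomes, put

$$L(\theta)=\prod_i\big(1+\sigma x_i\chi_{g_i}(\theta)\big),\qquad\hat L(b)=\mathbb E\big[L(\Theta)\chi_b(\Theta)\big].$$

In this appendix, $\tilde{\mathbb E}$ treats all outcomes as independent fair signs. A decision $\hat a\in\{\pm1\}$ based on these outcomes has *correlation* $\tilde{\mathbb E}[\hat a\hat L(b)]$ with the label. Its error is one half of one minus this correlation.

*Proof of Theorem 3.* Let $\Theta$ be uniform on $\mathbb F_2^d$, where $n=2^d$. All expectations below include any randomness of the rule.

(a) Fix $b\ne0$, and set $\sigma^2=8\epsilon$ and $m=4T$. Draw $g_0,\dots,g_m$ independently and uniformly. The instance has $m$ decoy tests of types $g_1,\dots,g_m$ and two planted tests of types $g_0$ and $g_0+b$. Call the planted outcomes $x_0$ and $x_0'$. The decision $x_0x_0'$ has correlation $\sigma^2$. The rule must therefore have correlation at least $\sigma^2-2\epsilon=3\sigma^2/4$.

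We may assume that the rule performs exactly $T$ tests. We may also break ties between identical tests by independent random priorities, since this does not change the joint law of $\Theta$ and the observed types and outcomes.

Suppose that some planted test is performed. By Definition 1, the first one to be performed would still be performed if the other were deleted from the instance. After either deletion, the remaining $m+1$ triples of type, outcome and priority are i.i.d. under $\tilde{\mathbb E}$. Each remaining test is thus performed with probability $T/(m+1)$. So a planted test is performed with probability at most $2T/(m+1)\le1/2$. An unobserved outcome is a fair sign, and hence

$$\tilde{\mathbb E}[\hat a\,x_0x_0']\le\frac12.$$

Now form $L$ from all $m+2$ tests. Expanding the product gives

$$\hat L(b)=\sum_S\sigma^{|S|}\prod_{i\in S}x_i\cdot\mathbb 1\Big[\sum_{i\in S}g_i=b\Big]=\sigma^2x_0x_0'+X,$$

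where $X$ collects all sets $S$ other than the planted pair. For each such set, the indicator has mean at most $1/n$. The monomials are orthogonal, so $\tilde{\mathbb E}X^2\le(1+\sigma^2)^{m+2}/n$. It follows that

$$\frac{3\sigma^2}4\le\frac{\sigma^2}2+\sqrt{\frac{e^{\sigma^2(4T+2)}}n}.$$

Thus $e^{8\epsilon(4T+2)}\ge4n\epsilon^2$, which is the claim.

(b) Set $\sigma=4\epsilon$, and provide one test of each nonzero type. For every $b\ne0$, a single test attains correlation $\sigma$. The rule must therefore have correlation at least $2\epsilon$.

Form $L$ from the tests that the rule performs. Its law under $\tilde{\mathbb E}$ does not depend on $b$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$4\epsilon^2(n-1)\le\sum_{b\ne0}\tilde{\mathbb E}\hat L(b)^2\le\tilde{\mathbb E}\,\mathbb E\big[L(\Theta)^2\big]\le(1+\sigma^2)^T\le e^{16\epsilon^2T}.\qquad∎$$

*Proof of Proposition 2.* Given an instance of size $N$, set $B=k$, $\sigma=1/\lceil N^{1/k}\rceil$ and $\epsilon=\sigma^k/8$. By [21], one can construct in time $\mathrm{poly}(d/\epsilon)$ a multiset of $n=O((d/\epsilon)^2)$ points of $\mathbb F_2^d$ on which every $\chi_g$ with $g\ne0$ has mean at most $\epsilon$ in absolute value. Let $\Theta$ be uniform on this multiset. Use tests of types $g_1,\dots,g_m$ and the label $\chi_b$. For fixed $k$, the policy performs at most $T=N^{o(1)}$ tests.

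If $b$ is a sum of at most $k$ of the $g_i$, the product of the corresponding outcomes has correlation at least $\sigma^k$. The policy then has correlation at least $\sigma^k-2\epsilon=6\epsilon$.

Otherwise, expand $L$ over the tests performed. For large $N$, every path satisfies

$$|\hat L(b)|\le\epsilon\sum_{i\le k}(T\sigma)^i+\sum_{i>k}(T\sigma)^i\le2\epsilon+2T^{k+1}\sigma^{k+1}\le4\epsilon.$$

The two cases are distinguished by $O(\epsilon^{-2})$ simulations of the policy. Since $1/\epsilon=O(N)$ for fixed $k$, the exponent of the running time does not depend on $k$. ∎
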